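\documentclass{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\dens}{dens}

\title[Extension complexity and the face lattice]{Extension Complexity of 0/1-Polytopes Is Not Determined by the Face Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\subseteq\{0,1\}^d$.
The smallest number of inequalities in a linear program that describes $\conv X$, with auxiliary variables allowed, is its extension complexity.
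We show that the face lattice of $\conv X$ does not determine this number even roughly.
For every $\delta>0$ there is $\gamma>0$ such that, for all large $d$, two explicit $d$-dimensional 0/1-polytopes are combinatorially equivalent, one has extension complexity at most $d+d^{\delta}$, and the other at least $2^{d^{\gamma}}$.
Hence every combinatorial estimate of the extension complexity of 0/1-polytopes, monotone or not, is wrong by a factor $2^{d^{\Omega(1)}}$ on some of them.
\end{abstract}

\maketitle

\section{Introduction}

Most problems of polyhedral combinatorics have the following form.

\medskip

\textsc{Given} a vector $c\in\Z^d$ of weights and a fixed set $X\subseteq\{0,1\}^d$.

\textsc{Find} the maximum of $c^Tx$ on the 0/1-polytope $P=\conv X$.

\medskip

The size of this problem as a linear program is measured by the \emph{extension complexity} $\xc(P)$.
This is the least number of facets of a polytope that can be mapped affinely onto $P$.
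We ask how much the face lattice of $P$ says about $\xc(P)$.

Sometimes it says a great deal.
The rectangle covering number depends only on the face lattice and is a lower bound on $\xc(P)$ \cite{Yannakakis:1991,Fiorini:2013}.
It gave the first superpolynomial bounds for the cut and travelling salesman polytopes \cite{Fiorini:2012}.
For the perfect matching polytope it is exponentially too small \cite{Rothvoss:2014}.
But this rules out only one characteristic, and a better one might exist.

A.~Maksimenko \cite{Maksimenko:2014} proposed to treat all characteristics at once.
He proved that no \emph{monotone} function of the face lattice and of the encoding size of the vertices reflects the running time of optimization, and he asked whether monotonicity can be dropped.
In \cite{Maksimenko:2016} he gave an easy and a hard problem with combinatorially equivalent polytopes and integer coordinates of the same binary length.

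For general polytopes it is also known that extension complexity depends on the realization.
It is $O(\log n)$ for the regular $n$-gon, at least $\sqrt{2n}$ for a generic one, and $\Omega(\sqrt{n/\log n})$ for some $n$-gons on a grid of polynomial size \cite{Fiorini:polygons}.
See \cite{Padrol:2016,Grande:2018} for higher dimensions.
The large gaps come from counting realizations or their degrees of freedom.

For 0/1-polytopes there is too little to count.
A 0/1-polytope in $\R^d$ has $2^{O(d^2)}$ faces, since a face is determined by at most $d+1$ of its vertices.
A 0/1-realization of its lattice is determined by the $d$ faces $\{x_i=1\}$.
So there are only $2^{O(d^3)}$ such realizations, and it is conceivable that all of them have polynomially related extension complexities.
We know of no earlier example to the contrary.

Our main result, Theorem~\ref{th:main} in Section~\ref{sec:main}, gives for each $\delta>0$ combinatorially equivalent $d$-dimensional 0/1-polytopes $P$ and $Q$ with
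\[
\xc(P)\le d+d^{\delta},\qquad \xc(Q)\ge 2^{d^{\gamma}},\qquad \gamma=\gamma(\delta)>0.
\]

In Section~\ref{sec:bipyramids} we describe 0/1-polytopes with a parameter $\eps$ that does not affect the face lattice.
Roughly speaking, their inequalities say that a point lies at distance at least $\eps$ from a forbidden face of a cube.
We need forbidden faces for which a small linear program can certify an inverse polynomial distance, but not the distance $1/2$.
Section~\ref{sec:system} gives a system of equations with a similar property.
It is refuted by adding up the equations, and yet locally it looks almost solvable.
Section~\ref{sec:rectangles} carries such local information over to nonnegative matrix factorizations.
The polytopes are constructed and analyzed in Section~\ref{sec:construction}.

\section{Products of Bipyramids}
\label{sec:bipyramids}

\subsection{Background}

We write $[n]=\{1,\dots,n\}$ and use two standard facts.

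\begin{enumerate}
\item[(Y)] \cite{Yannakakis:1991} If the points $x^a$ lie in a polytope $P$ and the affine functions $g_b$ are nonnegative on $P$, then the matrix $(g_b(x^a))_{a,b}$ is a sum of at most $\xc(P)+1$ nonnegative matrices of rank one.
\item[(B)] \cite{Balas:1985} For nonempty polytopes $P_i$ we have $\xc(\conv\bigcup_i P_i)\le\sum_i(\xc(P_i)+1)$.
\end{enumerate}

Ziegler \cite{Ziegler:2000} describes two 0/1-bipyramids over a simplex that are not affinely equivalent, because their diagonals are divided in different ratios.
We use this freedom in many factors at once.
The reason why the face lattice survives is the same as for halfspace scalings of locally anti-blocking polytopes, see \cite{Sanyal:2023}.

\subsection{Moving the Equator}

Let $1\le m<L$ be integers and $\eps=m/L$.
Consider the $L\times L$ matrix whose $s$th row is the characteristic vector of $[m+1]\setminus\{s\}$ for $s\le m+1$, and of $[m-1]\cup\{s\}$ for $s>m+1$.
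All its row sums are $m$.
It is block triangular, and the diagonal blocks are the all-ones matrix minus the identity, and the identity.
So its columns $e_1,\dots,e_L$ are linearly independent.
Put
\[
B_m=\conv\{\mathbf 0,\mathbf 1,e_1,\dots,e_L\}\subset\R^L.
\]
We call $\mathbf 0$ and $\mathbf 1$ the \emph{poles} and $\conv\{e_1,\dots,e_L\}$ the \emph{equator}.
Up to a factor, the only affine dependence between the $L+2$ vertices is
\begin{equation}
\label{eq:dependence}
\frac1L(e_1+\dots+e_L)=(1-\eps)\mathbf 0+\eps\mathbf 1.
\end{equation}
Thus values at the vertices extend to an affine function exactly when they respect \eqref{eq:dependence}.
In particular, there are affine functions $\ell_0$ and $\ell_1$ that equal $1$ on the equator and satisfy
\[
\ell_0(\mathbf 0)=0,\quad \ell_0(\mathbf 1)=\frac1\eps,\qquad
\ell_1(\mathbf 1)=0,\quad \ell_1(\mathbf 0)=\frac1{1-\eps}.
\]

Using \eqref{eq:dependence}, one of the poles can be eliminated from any convex combination of the vertices.
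Hence for every point $x=(x_1,\dots,x_k)$ of the product $B_m^k$ there is $t\in\{0,1\}^k$, called a \emph{side} of $x$, such that
\begin{equation}
\label{eq:side}
x_r=(1-\eta_r)\,t_r\mathbf 1+\eta_r x'_r,\qquad \eta_r=\ell_{t_r}(x_r)\in[0,1],\qquad r\in[k],
\end{equation}
where each $x'_r$ lies in the equator.

The elements of $\{0,1,*\}^k$ are called \emph{patterns}.
The pattern of a vertex of $B_m^k$ is obtained by writing $0$ for $\mathbf 0$, $1$ for $\mathbf 1$, and $*$ for each $e_s$.
A nonempty set $U$ of patterns is an \emph{upper set} if it is closed under replacing a symbol by $*$.
Let $P_m(U)\subset\R^{kL}$ be the convex hull of the vertices of $B_m^k$ whose patterns belong to $U$.
This is a 0/1-polytope.

\begin{lemma}
\label{lem:equivalence}
For an upper set $U$, the polytopes $P_1(U),\dots,P_{L-1}(U)$ are combinatorially equivalent.
Linear optimization over any of them reduces in polynomial time to linear optimization over any other.
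\end{lemma}

\begin{proof}
The vertices of all these polytopes are indexed by the same words in the letters $\mathbf 0,\mathbf 1,e_1,\dots,e_L$.
Let $c(x)=\sum_r c_r(x_r)$ be an affine function on $B_m^k$.
We construct an affine function $c'$ on $B_{m'}^k$ with the same optimal words and the same optimal value.

Let $\bar c_r$ be the mean of $c_r(e_1),\dots,c_r(e_L)$.
If both poles have the value $\bar c_r$, keep all values of $c_r$.
Otherwise, by \eqref{eq:dependence}, one pole has a value above $\bar c_r$ and the other, the \emph{low} pole, has a value below $\bar c_r$.
Change the value at the low pole so that \eqref{eq:dependence} is respected for $m'$.
It remains below $\bar c_r$.
This defines $c'$.

A word with a low pole is optimal neither for $c$ nor for $c'$.
Indeed, replacing that pole by the best $e_s$ increases the value, and the new pattern is still in $U$.
On all other words $c$ and $c'$ coincide.
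Since $m$ and $m'$ are arbitrary, the same sets of words form faces in all the polytopes.
\end{proof}

\section{An Almost Solvable System}
\label{sec:system}

We consider systems of the following form, in unknowns $z_1,\dots,z_n$ from a finite set $\Omega$:
\begin{equation}
\label{eq:system}
\sum_{j\ne i}w_{ij}(z_i)=\beta_i\quad(i\in[n]),\qquad
w_{ij}(z_i)+w_{ji}(z_j)=0\quad(i\ne j).
\end{equation}
Here $w_{ij}\colon\Omega\to\Z$ are given functions, and the integers $\beta_i$ have sum $1$.
Summing each of the two groups of equations shows that there is no solution.

For a signed measure $\mu$ on $\Omega^n$ we write $\mu(f)=\sum_z\mu(z)f(z)$ and $\|\mu\|_1=\sum_z|\mu(z)|$.

\begin{lemma}
\label{lem:system}
Let $h\ge1$ be an integer, let $J\ge2$ be even, and put $n=36h^2J+1$.
There are a system \eqref{eq:system} with $\sum_i\beta_i=1$, $|\Omega|\le n^3$ and $|w_{ij}|\le2^J$, and a signed measure $\mu$ on $\Omega^n$, such that
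\begin{enumerate}
\item[(a)] each single equation has a solution;
\item[(b)] the marginal of $\mu$ on any set of at most $2h$ unknowns is a probability distribution, and $\|\mu\|_1\le(3n)^{2h}$;
\item[(c)] under these marginals each equation fails with probability at most $2^{-J}$.
\end{enumerate}
\end{lemma}

The measure imitates a random partition with a fractional number of blocks.
The idea of substituting fractional counts into such formulas is due to Grigoriev \cite{Grigoriev:2001}.

\begin{proof}
\emph{The system.}
Put $K=12h^2$.
Divide $[n]$ into levels $0,\dots,J$ of sizes
\[
n_0=2K+1,\qquad n_1=\dots=n_{J-1}=3K,\qquad n_J=K,
\]
and let $\beta_i=(-2)^l$ for $i$ on level $l$.
A \emph{cherry of type} $l\in[J]$ consists of a \emph{centre} on level $l$ and two \emph{leaves} on level $l-1$.
The sum of $\beta_i$ over a cherry is zero.
With $K$ disjoint cherries of each type one can cover everything except one element of level $0$.
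Hence $\sum_i\beta_i=1$.

Let $\Omega$ consist of all cherries and all singletons on levels $J-1$ and $J$.
We call its members \emph{blocks}. There are $J+2$ types of blocks.
Put $w_{ij}(z)=\beta_i$ if $z$ is a cherry with leaf $i$ and centre $j$.
Put $w_{ij}(z)=-\beta_j$ if $z$ is a cherry with centre $i$ and leaf $j$, and $w_{ij}(z)=0$ in all other cases.
The equation of $i$ holds if $z_i$ is a cherry containing $i$.
The equation of $\{i,j\}$ holds if $z_i=z_j$, and also if $i\in z_i$, $j\in z_j$ and $z_i\cap z_j=\emptyset$.
This gives (a).

\emph{Consistent weights.}
Identify a type with the vector $T=(T_0,\dots,T_J)$, where $T_l$ is the number of elements of a block on level $l$.
Let real numbers $\kappa_T$ satisfy
\begin{equation}
\label{eq:counts}
\sum_T\kappa_TT_l=n_l,\qquad l=0,\dots,J.
\end{equation}
Let $\rho$ be a family of at most $2h$ disjoint blocks, which has $r_T$ blocks of type $T$ and covers $u_l$ elements of level $l$.
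Writing $(a)_r=a(a-1)\cdots(a-r+1)$, define
\[
\omega_\kappa(\rho)=\frac{\prod_T(\kappa_T)_{r_T}\,(T_0!\cdots T_J!)^{r_T}}{\prod_l(n_l)_{u_l}}.
\]
The denominator is positive since $u_l\le4h<K$.

Suppose that $|\rho|<2h$ and that an element $i$ of level $l$ is not covered by $\rho$.
There are $N_T=\prod_{s}\binom{n_s-u_s}{T_s}$ blocks of type $T$ disjoint from $\rho$.
A fraction $T_l/(n_l-u_l)$ of them contain $i$.
Adding one of them multiplies $\omega_\kappa$ by $(\kappa_T-r_T)/N_T$.
By \eqref{eq:counts}, $\sum_T(\kappa_T-r_T)T_l=n_l-u_l$.
Therefore
\begin{equation}
\label{eq:extension}
\sum_{z}\omega_\kappa(\rho\cup\{z\})=\omega_\kappa(\rho),
\end{equation}
where $z$ runs over the blocks that contain $i$ and are disjoint from $\rho$.

\emph{Nonnegative weights.}
Put $t=2^{-J}$.
We use two solutions of \eqref{eq:counts}.
The solution $\kappa$ has $K-(-1/2)^l$ cherries of each type $l$, $t$ singletons on level $J$, and none on level $J-1$.
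The solution $\kappa'$ is obtained by breaking $2h$ cherries of type $J$.
It has $K-t-2h$ such cherries, $t+2h$ singletons on level $J$, and $4h$ singletons on level $J-1$.
Let
\[
\omega=(1-2t)\,\omega_\kappa+2t\,\omega_{\kappa'}.
\]
All factors of $\omega_{\kappa'}(\rho)$ are positive.
The number $\omega_\kappa(\rho)$ can be negative only if $\rho$ has no singleton on level $J-1$ and has $r\ge2$ singletons on level $J$.
In that case
\[
|(t)_r|\le t\,(r-1)!\le t\,(t+2h)_r.
\]
Moreover, for every $s\le 2h$,
\[
\frac{(K-t-2h)_s}{(K-t)_s}\ge1-\frac{4h^2}{K-2h}\ge\frac12.
\]
So $|\omega_\kappa(\rho)|\le2t\,\omega_{\kappa'}(\rho)$ in that case.
Hence $\omega\ge0$.

\emph{The measure.}
Let $I\subseteq[n]$, $|I|\le2h$.
Put $\mu_I(z_I)=\omega(\{z_i\mid i\in I\})$ if $i\in z_i$ for all $i\in I$ and any two of these blocks are equal or disjoint.
Otherwise put $\mu_I(z_I)=0$.
Summing $\mu_{I\cup\{i\}}$ over $z_i$ gives $\mu_I$: either $i$ is already covered and $z_i$ is forced, or \eqref{eq:extension} applies.
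As $\omega(\emptyset)=1$, the $\mu_I$ are consistent probability distributions.

Under them the equations of pairs never fail.
The equation of $i$ can fail only when $z_i=\{i\}$.
This has probability $t(1+4h)/K$ on level $J$ and $8th/(3K)$ on level $J-1$.
Both numbers are at most $t$.

It remains to find $\mu$ with the marginals $\mu_I$.
Fix $o\in\Omega$.
For a function $f$ on $\Omega^n$ put
\[
f_I(z_I)=\sum_{S\subseteq I}(-1)^{|I\setminus S|}f(z_S,o),\qquad
\mu(f)=\sum_{|I|\le2h}\mu_I(f_I),
\]
where $(z_S,o)$ has the value $o$ outside $S$.
If $f$ depends only on $z_{I_0}$, then $f_I=0$ for $I\not\subseteq I_0$ and $f=\sum_{I\subseteq I_0}f_I$.
So for $|I_0|\le 2h$ we get $\mu(f)=\mu_{I_0}(f)$.
Finally, $\|\mu\|_1\le\sum_{s\le2h}(2n)^s\le(3n)^{2h}$.
\end{proof}

Until Section~\ref{sec:main} we keep the objects of Lemma~\ref{lem:system} fixed.
Note that $n>18$.

\section{Rectangles over a Sparse Gadget}
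\label{sec:rectangles}

\subsection{Background}

A known way from local distributions to lower bounds on extension complexity is to split every unknown $z_i$ between the row and the column of a matrix by means of a \emph{gadget}.
Rectangles of the matrix are then approximated by nonnegative combinations of functions of few unknowns.
This was done by G\"o\"os et al.\ \cite{Goos:2016} and, with the precision needed here, by Kothari, Meka and Raghavendra \cite{Kothari:2017}.
We follow the plan of \cite{Kothari:2017}, and our flat functions correspond to their decaying functions.

Their gadget is an inner product, defined on all pairs.
The small extension in Section~\ref{sec:construction} needs a gadget defined only on the edges of a very sparse graph.
So we prove a version for that case, with a different rule for splitting rectangles.

We use Weil's bound \cite[Theorem 5.38]{Lidl:1997}.
If $\psi$ is a nontrivial additive character of $\F_q$ and $g$ is a polynomial whose degree is positive and coprime to $q$, then $|\sum_{y\in\F_q}\psi(g(y))|\le(\deg g-1)\sqrt q$.

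\begin{lemma}
\label{lem:gadget}
There are an abelian group $A$ with $|A|\le(11n^3)^{160}$ and disjoint nonempty sets $\Sigma_z\subset A$, $z\in\Omega$, with union $\Sigma$, such that $\Sigma-\Sigma\ne A$ and
\begin{enumerate}
\item[(a)] two lists of eight elements of $\Sigma$ with the same sum differ only in order;
\item[(b)] the mean of every nontrivial character of $A$ over every $\Sigma_z$ has absolute value at most $\lambda=n^{-25}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be the power of $11$ with $n^3<N\le11n^3$.
Put $q=N^{20}$ and $A=\F_q^8$.
The $(N-1)$th powers form a subgroup of $\F_q^*$ of index $N-1\ge|\Omega|$.
Give each $z\in\Omega$ its own coset, and let $\Sigma_z$ consist of the points $(\xi,\xi^2,\dots,\xi^8)$ with $\xi$ in that coset.
Then $|\Sigma-\Sigma|\le q^2<|A|$.
Part (a) follows from Newton's identities, as the characteristic exceeds $8$.

To average a nontrivial character over $\Sigma_z$, substitute $\xi=\xi_0y^{N-1}$ with $y\in\F_q^*$.
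We obtain the mean of $\psi(g(y))$, where $\deg g=s(N-1)$ for some $s\in[8]$.
This degree is coprime to $11$.
So the absolute value of the mean is at most $8N\sqrt q/(q-1)\le16N^{-9}\le n^{-25}$.
\end{proof}

\subsection{Splitting a Rectangle}

Let $I\subseteq[n]$ and $G,H\subseteq A^I$.
Put $\dens G=|G|/|A^I|$.
For $z\in\Omega^I$ define
\[
f_{G,H}(z)=\Pr[a\in G,\ a+\sigma\in H],
\]
where $a\in A^I$ and $\sigma\in\prod_{i\in I}\Sigma_{z_i}$ are uniform and independent.

A function $\varphi$ on $\Omega^I$ is \emph{flat} if $\varphi=1+\sum_{\emptyset\ne F\subseteq I}\varphi_F$, where $\varphi_F$ depends only on $z_F$ and $|\varphi_F|\le n^{-4|F|}$.
A \emph{term of width} $s$ is a function $[z_S=\zeta]\,\varphi(z_{I\setminus S})$ with $|S|=s$ and $\varphi$ flat.
Here the bracket denotes an indicator.

\begin{lemma}
\label{lem:splitting}
For every integer $j$ we can write $f_{G,H}=f'+f''$, where $f'$ is a nonnegative combination of terms of width less than $j$ and
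\[
0\le f''\le n^{-3j}\sqrt{\dens G\dens H}.
\]
\end{lemma}

\begin{proof}
We use induction on $|I|+|G|+|H|$.
Clearly $f_{G,H}\le\min\{\dens G,\dens H\}$.
So we can take $f'=0$ if $j\le0$ or one of the sets is empty.
Assume that neither happens.
If $I=\emptyset$, then $f_{G,H}=1$ is flat. So let $I\ne\emptyset$.

For $S\subseteq I$ let $p_S$ and $q_S$ be the densities, with respect to the uniform distribution on $A^S$, of the projections of uniform elements of $G$ and $H$.
Norms and inner products also refer to the uniform distribution.
For $\zeta\in\Omega^S$ let $(T_\zeta g)(\alpha)$ be the mean of $g(\alpha+\sigma)$ over $\sigma\in\prod_{i\in S}\Sigma_{\zeta_i}$.
Let $T_S$ be the mean of the operators $T_\zeta$ over $\zeta\in\Omega^S$, and let $T_S^*$ be its adjoint.
Put $\Lambda=n^{10}$.

\emph{Case 1: for every nonempty $S$ we have $p_S\le\Lambda^{|S|}T_Sq_S$ and $q_S\le\Lambda^{|S|}T_S^*p_S$ pointwise.}
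Let $\Gamma$ be the least number such that $\|p_S\|_2,\|q_S\|_2\le\Gamma^{|S|}$ for all nonempty $S$.
Let $q^F$ be the part of the Fourier expansion of $q_I$ formed by the characters that are nontrivial exactly in the coordinates of $F$.
Define $p^F$ likewise.
The sum $q_S=\sum_{F\subseteq S}q^F$ is orthogonal, so $\|q^F\|_2\le\Gamma^{|F|}$.
Characters are eigenfunctions of our operators, and Lemma~\ref{lem:gadget}(b) gives
\[
\|T_Sq_S\|_2^2\le\sum_{F\subseteq S}(\lambda\Gamma)^{2|F|}=(1+\lambda^2\Gamma^2)^{|S|}.
\]
The same holds for $T_S^*p_S$.
Hence $\Gamma^2\le\Lambda^2(1+\lambda^2\Gamma^2)$, and so $\Gamma^2\le2\Lambda^2$.
Now
\[
\frac{f_{G,H}(z)}{\dens G\dens H}=\langle p_I,T_zq_I\rangle
=1+\sum_{F\ne\emptyset}\langle p^F,T_{z_F}q^F\rangle.
\]
The summand for $F$ has absolute value at most $(\lambda\Gamma^2)^{|F|}\le n^{-4|F|}$.
Thus $f_{G,H}$ is a multiple of a flat function, and we take $f''=0$.

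\emph{Case 2: one of these inequalities fails.}
Exchanging $G$ with $H$ and each $\Sigma_z$ with $-\Sigma_z$ does not change $f_{G,H}$, so the two possibilities are treated in the same way.
Let $p_S(\alpha)>\Lambda^s(T_Sq_S)(\alpha)$, where $s=|S|\ge1$.
The elements of $G$ with $a_S=\alpha$ form a fraction $\pi=|A|^{-s}p_S(\alpha)>0$ of $G$.
Let $G'$ be the rest of $G$.
Let $G_\alpha,H_{\alpha'}\subseteq A^{I\setminus S}$ denote the fibres of $G$ and $H$.
They have densities $p_S(\alpha)\dens G$ and $q_S(\alpha')\dens H$.
We have
\[
f_{G,H}(z)=f_{G',H}(z)+|A|^{-s}\sum_{\zeta\in\Omega^S}[z_S=\zeta]\;
\E_\sigma\,f_{G_\alpha,H_{\alpha+\sigma}}(z_{I\setminus S}),
\]
where $\sigma$ is uniform in $\prod_{i\in S}\Sigma_{\zeta_i}$.
Apply the induction hypothesis to $(G',H)$ with $j$, and to the pairs of fibres with $j-s$.
All resulting terms have width less than $j$.

Since $T_\zeta q_S\le|\Omega|^sT_Sq_S$, we have $(T_\zeta q_S)(\alpha)\le n^{-7s}p_S(\alpha)$.
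By concavity of the square root, the total remainder at $z$, divided by $n^{-3j}\sqrt{\dens G\dens H}$, is at most
\[
\sqrt{1-\pi}+n^{3s}|A|^{-s}\sqrt{p_S(\alpha)\,(T_{z_S}q_S)(\alpha)}
\le1-\frac\pi2+\pi n^{-s/2}\le1.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:rectangle}
For all $G,H\subseteq A^n$ we have $\mu(f_{G,H})\ge-3\cdot2^{-h}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:splitting} with $j=h$ gives
\[
f_{G,H}=\sum_\nu c_\nu[z_{S_\nu}=\zeta_\nu]\,\varphi^\nu+f'',\qquad
c_\nu\ge0,\quad|S_\nu|<h,\quad0\le f''\le n^{-3h}.
\]
Note that
\[
\sum_{F\ne\emptyset}n^{-4|F|}\le\frac12,\qquad\sum_{|F|>h}n^{-4|F|}\le n^{-3h}.
\]
So $\varphi^\nu\ge1/2$, and $\sum_\nu c_\nu[z_{S_\nu}=\zeta_\nu]\le2f_{G,H}\le2$ at every point.
Delete $f''$ and all parts $\varphi^\nu_F$ with $|F|>h$.
This changes $f_{G,H}$ by at most $3n^{-3h}$ at every point.

For $|F|\le h$ the function $[z_{S_\nu}=\zeta_\nu]\,\varphi^\nu_F$ depends on at most $2h$ unknowns.
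By Lemma~\ref{lem:system}(b), the value of $\mu$ on it is at least $-n^{-4|F|}\mu([z_{S_\nu}=\zeta_\nu])$, and $\mu([z_{S_\nu}=\zeta_\nu])\ge0$.
Hence $\mu$ is nonnegative on what remains of each term.
Therefore $\mu(f_{G,H})\ge-3n^{-3h}(3n)^{2h}\ge-3\cdot2^{-h}$.
\end{proof}

\section{The Two Polytopes}
\label{sec:construction}

\subsection{The Upper Set}

Let $V$ be the family of subsets of $[n]$ with one or two elements.
In indices we write $i$ for $\{i\}$ and $ij$ for $\{i,j\}$.
Every $v\in V$ corresponds to one equation of \eqref{eq:system}.
Let $R_v\subseteq A^v$ be the union of the sets $\prod_{i\in v}\Sigma_{z_i}$ over all solutions of this equation.
It is nonempty by Lemma~\ref{lem:system}(a).

Write $w_{ij}(\sigma)=w_{ij}(z)$ for $\sigma\in\Sigma_z$.
For any choice of $\sigma^v\in R_v$, $v\in V$, the equations give
\begin{equation}
\label{eq:one}
\sum_{i\ne j}\bigl(w_{ij}(\sigma^i)-w_{ij}(\sigma^{ij}_i)\bigr)=\sum_i\beta_i-0=1.
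\end{equation}
Here and below such sums run over ordered pairs.

The elements of $A^v$ are the \emph{states} of $v$.
Two states $y,y'$ of $v$ are \emph{close} if $y-y'\in R_v-R_v$, and \emph{distant} otherwise.
Closeness is reflexive and symmetric.
Every state is distant from some other state, since $\Sigma-\Sigma\ne A$.

The positions of our patterns are the ordered triples $(v,y,y')$, where $y$ and $y'$ are distant states of $v$.
Their number is
\[
k\le n^2|A|^4.
\]
A pattern \emph{confirms} a state $y$ of $v$ if it has $0$ at $(v,y,y')$ and $1$ at $(v,y',y)$ for all $y'$ distant from $y$.
These positions form the \emph{support} of $y$.
Two different states of $v$ that are confirmed by the same pattern must be close, and so their supports are disjoint.
The affine function
\[
D_{v,y}(x)=\sum_{y'\text{ distant from }y}\bigl(\ell_0(x_{(v,y,y')})+\ell_1(x_{(v,y',y)})\bigr)
\]
vanishes at a vertex of $B_m^k$ if its pattern confirms $y$.
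At all other vertices it is at least $1$.

A pattern is \emph{coherent} if for every ordered pair $i\ne j$ it confirms a state $y$ of $\{i\}$ and a state $y'$ of $\{i,j\}$ with $y=y'_i$.
A \emph{selection} is a family $\mathbf y=(y^v)_{v\in V}$ of states.
A pattern confirms it if it confirms all its members.
Every coherent pattern confirms some selection.

Define $\theta_{ij}\colon A\to\Z$ by
\[
\theta_{ij}\Bigl(\sum_{l=1}^s(\sigma_l-\sigma'_l)\Bigr)=\sum_{l=1}^s\bigl(w_{ij}(\sigma_l)-w_{ij}(\sigma'_l)\bigr),
\qquad 0\le s\le4,\quad\sigma_l,\sigma'_l\in\Sigma,
\]
and by $\theta_{ij}=0$ on the remaining elements.
By Lemma~\ref{lem:gadget}(a) this does not depend on the representation.
Also $|\theta_{ij}|\le8\cdot2^J$.
For a selection put
\[
\Phi(\mathbf y)=\sum_{i\ne j}\theta_{ij}(y^i-y^{ij}_i).
\]

\begin{lemma}
\label{lem:invariant}
Let a coherent pattern confirm $\mathbf y$.
Let $\tilde y^v=y^v+\sigma^v-\bar\sigma^v$ with $\sigma^v,\bar\sigma^v\in R_v$ be any states close to the $y^v$.
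Then
\begin{equation}
\label{eq:additive}
\begin{split}
\theta_{ij}(\tilde y^i-\tilde y^{ij}_i)=\theta_{ij}(y^i-y^{ij}_i)
&+\bigl(w_{ij}(\sigma^i)-w_{ij}(\bar\sigma^i)\bigr)\\
&-\bigl(w_{ij}(\sigma^{ij}_i)-w_{ij}(\bar\sigma^{ij}_i)\bigr)
\end{split}
\end{equation}
for all $i\ne j$, and $\Phi(\tilde{\mathbf y})=\Phi(\mathbf y)$.
\end{lemma}

\begin{proof}
By coherence, $y^i$ and $y^{ij}$ are close to confirmed states $y$ and $y'$ with $y=y'_i$.
So $y^i-y^{ij}_i$ is a sum of two elements of $\Sigma-\Sigma$.
Passing to $\tilde y^i-\tilde y^{ij}_i$ adds two more, which gives \eqref{eq:additive}.
Now sum over all pairs and apply \eqref{eq:one} to $\sigma$ and to $\bar\sigma$.
\end{proof}

\begin{definition}
A pattern is \emph{forbidden} if it is coherent and confirms a selection $\mathbf y$ with $\Phi(\mathbf y)\le0$.
Let $U$ be the set of all other patterns, and let
\[
L=32\cdot2^Jn^2|A|^2.
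\]
\end{definition}

Replacing a symbol by $*$ can only shrink the set of confirmed states.
A pattern with at most one symbol other than $*$ confirms nothing, so it lies in $U$.
Hence $U$ is an upper set, and every $P_m(U)$ has the full dimension $kL$.

\subsection{A Small Extension}

\begin{lemma}
\label{lem:upper}
$\xc(P_1(U))=O(n^2kL)$.
\end{lemma}

\begin{proof}
Here $\eps=1/L$, so $\ell_0(\mathbf 1)=L$.
For an ordered pair $i\ne j$ let $C_{i,j}$ be the set of $x\in B_1^k$ such that
\begin{equation}
\label{eq:incoherent}
D_{i,y}(x)+D_{ij,y'}(x)\ge1\qquad\text{whenever }y=y'_i.
\end{equation}
Let $C$ be the set of $x\in B_1^k$ for which there exist probability distributions $\pi_v$ on $A^v$ for $v\in V$, and $\nu_{i,j}$ on $A^{\{i\}}\times A^{\{i,j\}}$ with marginals $\pi_i$ and $\pi_{ij}$ for $i\ne j$, such that
\begin{gather}
\ell_0(x_{(v,y,y')})\ge L\,\pi_v(y')\quad\text{for every position }(v,y,y'),\label{eq:mass}\\
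\sum_{i\ne j}\E_{(y,y')\sim\nu_{i,j}}\,\theta_{ij}(y-y'_i)\ge1.\label{eq:value}
\end{gather}
All these conditions are linear.
The polytope $B_1^k$ is an image of a product of simplices with $k(L+2)$ facets.
So $\xc(C_{i,j})=O(kL)$ and $\xc(C)=O(kL+n^2|A|^3)=O(kL)$, because $k\ge|A|$.
By (B), it suffices to show that $P_1(U)$ is the convex hull of $C$ and the $C_{i,j}$.

\emph{These polytopes contain all vertices of $P_1(U)$.}
If the pattern of a vertex is not coherent, then the vertex lies in some $C_{i,j}$.
Otherwise the pattern confirms a selection $\mathbf y$, and $\Phi(\mathbf y)\ge1$ since the pattern is not forbidden.
Concentrate all distributions on $\mathbf y$.
Then \eqref{eq:value} holds.
So does \eqref{eq:mass}, since the pattern has $1$ at all positions $(v,y,y^v)$.

\emph{$C_{i,j}\subseteq P_1(U)$.}
Write $x\in C_{i,j}$ in the form \eqref{eq:side}, with side $t$.
If the pattern $t$ confirms a state $y$ of $v$, then $D_{v,y}(x)$ is the sum of $\eta_r$ over the support of $y$.
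The supports of all states confirmed by $t$ are disjoint.
So, laying intervals end to end modulo $1$, we can choose sets $I_r\subseteq[0,1)$ of measure $\eta_r$ with the following two properties.
For every confirmed state $y$ of $\{i\}$, the sets $I_r$ from its support cover the initial segment of $[0,1)$ of length $\min\{1,D_{i,y}(x)\}$.
For every confirmed state $y'$ of $\{i,j\}$, they cover the final segment of length $\min\{1,D_{ij,y'}(x)\}$.

For $s\in[0,1)$ let the pattern $\tau(s)$ be obtained from $t$ by putting $*$ at all $r$ with $s\in I_r$.
Let the point $x(s)$ have the component $x'_r$ at these positions and $t_r\mathbf 1$ at the others.
A state confirmed by $\tau(s)$ is confirmed by $t$ and has no $*$ on its support.
By \eqref{eq:incoherent}, this cannot happen for both states of a pair with $y=y'_i$.
Thus $\tau(s)$ is not coherent.
The point $x(s)$ is a convex combination of vertices with this pattern, so it lies in $P_1(U)$.
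Hence so does $x=\int_0^1x(s)\,ds$.

\emph{$C\subseteq P_1(U)$.}
Let $t$ be a side of $x\in C$.
By \eqref{eq:side}, $x$ is a convex combination of vertices whose patterns are obtained from $t$ by inserting stars.
So it is enough to show that $t\in U$.

Suppose instead that $t$ is coherent and confirms $\mathbf y$ with $\Phi(\mathbf y)\le0$.
If $y'$ is distant from $y^v$, then $t$ has $0$ at $(v,y^v,y')$.
Hence $\pi_v(y')\le1/L$ by \eqref{eq:side} and \eqref{eq:mass}.
Replace every state distant from $y^v$ by $y^v$, in all the distributions at once.
The conditions on marginals are preserved.
In each $\nu_{i,j}$ we move a mass of at most $2|A|^2/L$.
So the left side of \eqref{eq:value} changes by at most
\[
n(n-1)\cdot\frac{2|A|^2}{L}\cdot16\cdot2^J<1,
\]
and it stays positive.

Now all distributions are supported on states close to those of $\mathbf y$.
Fix a representation $y^v+\sigma^v-\bar\sigma^v$ for each such state.
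By \eqref{eq:additive}, each expectation in \eqref{eq:value} now depends only on the marginals $\pi_i$ and $\pi_{ij}$.
So the left side of \eqref{eq:value} equals $\E\,\Phi(\tilde{\mathbf y})$ for independent $\tilde y^v\sim\pi_v$.
By Lemma~\ref{lem:invariant} this is $\Phi(\mathbf y)\le0$, a contradiction.
\end{proof}

\subsection{A Lower Bound}

For $m=L/2$ we obtain a matrix that counts conflicts and subtracts a constant.
The role of the subtracted constant for nonnegative rank was studied by Hrube\v s \cite{Hrubes:2020}.
The last step below is the hyperplane separation bound, as used in \cite{Rothvoss:2014}.

\begin{lemma}
\label{lem:lower}
If $2^J\ge4k$, then $\xc(P_{L/2}(U))+1\ge2^h/(12k)$.
\end{lemma}

\begin{proof}
For $a\in A^n$ let $a_v$ be its restriction to $v$.
Let $x^a$ be the vertex of $B_{L/2}^k$ that has $\mathbf 0$ at $(v,y,y')$ if $y\in a_v+R_v$, and $\mathbf 1$ otherwise.
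Any two states in $a_v+R_v$ are close, so the pattern of $x^a$ confirms all of them.
By \eqref{eq:one}, a selection made of such states has $\Phi=1$.
If the pattern is coherent, then by Lemma~\ref{lem:invariant} every selection that it confirms has $\Phi=1$.
So the pattern is not forbidden, and $x^a\in P_{L/2}(U)$.

Let $b\in A^n$.
A pattern that confirms all the states $b_v$ is coherent, and this selection has $\Phi=0$.
Such a pattern is forbidden.
Therefore $\sum_vD_{v,b_v}\ge1$ on $P_{L/2}(U)$.
By (Y), the matrix
\[
M(a,b)=\sum_{v\in V}D_{v,b_v}(x^a)-1
\]
is a sum of $N\le\xc(P_{L/2}(U))+1$ nonnegative matrices of rank one.

Let $f(z)$ be the mean of $M(a,a+\sigma)$ over $a\in A^n$ and $\sigma\in\prod_i\Sigma_{z_i}$.
We estimate $\mu(f)$ in two ways.

Let $k_v$ be the number of positions with first entry $v$.
Since $\eps=1/2$, we have $0\le\ell_0,\ell_1\le2$ on $B_{L/2}$.
So the contribution of $v$ to $f(z)$ lies in $[0,2k_v]$.
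It depends only on $z_v$.
It vanishes if $z_v$ solves the equation of $v$, because then $b_v\in a_v+R_v$.
By Lemma~\ref{lem:system}(b,c),
\[
\mu(f)\le2k\cdot2^{-J}-1\le-\frac12.
\]

On the other hand, the entries of $M$ are at most $2k$.
So each of its $N$ summands has the form $2k\,g(a)g'(b)$ with $0\le g,g'\le1$.
The product $g(a)g'(b)$ is the mean of the indicators of the rectangles $\{g>s\}\times\{g'>s'\}$ over $s,s'\in[0,1]$.
By Corollary~\ref{cor:rectangle}, $\mu(f)\ge-6kN\cdot2^{-h}$.
Hence $N\ge2^h/(12k)$.
\end{proof}

\section{The Main Result}
\label{sec:main}

\begin{theorem}
\label{th:main}
For every $\delta>0$ there is $\gamma>0$ such that for all sufficiently large $d$ there exist combinatorially equivalent $d$-dimensional 0/1-polytopes $P,Q\subset\R^d$ with
\[
\xc(P)\le d+d^{\delta}\qquad\text{and}\qquad\xc(Q)\ge2^{d^{\gamma}}.
\]
Linear optimization over both families of polytopes takes polynomial time.
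\end{theorem}

\begin{proof}
For a large integer $h$ take $J=2\lceil3000\log_2h\rceil$.
Then $n\le h^3$ and
\[
4k\le4n^2(11n^3)^{640}\le4\cdot11^{640}h^{5766}\le h^{6000}\le2^J\le4h^{6000}.
\]
So Lemma~\ref{lem:lower} applies, and $n$, $k$, $L$ are bounded by polynomials in $h$.
By Lemma~\ref{lem:equivalence}, $P_1(U)$ and $P_{L/2}(U)$ are combinatorially equivalent.
By Lemmas~\ref{lem:upper} and~\ref{lem:lower} there is an absolute constant $c_0$ such that, for all large $h$,
\[
kL\le h^{c_0},\qquad\xc(P_1(U))\le h^{c_0},\qquad\xc(P_{L/2}(U))\ge2^{h/2}.
\]

We may assume $\delta<1$.
Given $d$, put $h=\lfloor d^{\delta/c_0}\rfloor$.
Take the pyramid over each of the two polytopes $d-kL$ times, every time with a new unit vector as the apex.
We get combinatorially equivalent 0/1-polytopes $P$ and $Q$ of dimension $d$.
A pyramid over an extension is an extension of the pyramid and has one more facet.
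Hence $\xc(P)\le d+d^\delta$.
The polytope $P_{L/2}(U)$ is a face of $Q$, so $\xc(Q)\ge2^{h/2}\ge2^{d^\gamma}$ for $\gamma=\delta/(2c_0)$ and large $d$.

The extension in Lemma~\ref{lem:upper} can be written down in time polynomial in $h$.
It solves the optimization problem on $P_1(U)$ and, by Lemma~\ref{lem:equivalence}, on $P_{L/2}(U)$.
The apexes are checked one by one.
\end{proof}

\begin{corollary}
There is an absolute constant $\gamma>0$ with the following property.
Let $f$ be any positive function of the face lattice.
Then in every sufficiently large dimension $d$ there is a 0/1-polytope $P$ such that
\[
\max\left\{\frac{\xc(P)}{f(P)},\ \frac{f(P)}{\xc(P)}\right\}\ge2^{d^{\gamma}}.
\]
\end{corollary}

\begin{proof}
The function $f$ takes the same value on both polytopes of Theorem~\ref{th:main}.
So for one of them the maximum is at least the square root of the ratio of their extension complexities.
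It remains to decrease $\gamma$.
\end{proof}

No monotonicity or computability of $f$ is assumed.
Letting $f$ depend also on the encoding size of the vertices changes nothing, since all coordinates are $0$ or $1$.
In particular, every lower bound on extension complexity that uses only vertex-facet incidences is at most $d+d^\delta$ on $Q$.
This remains true for bounds that are valid only for 0/1-polytopes.

\section{Concluding Remarks}

The bipyramids are needed only to obtain 0/1 coordinates.
The map $x\mapsto(\ell_0(x_r)-1)_{r}$ sends $P_m(U)$ to the convex hull of $U$, with the symbols $0,*,1$ read as $-1,0,L/m-1$.
Since $\eps\ell_0+(1-\eps)\ell_1=1$, both of our bounds hold for these images.
So stretching all positive half-axes by one polynomial factor can take a $k$-dimensional polytope from extension complexity $2^{k^{\Omega(1)}}$ to $k^{O(1)}$.

Our exponent $\gamma$ is very small, and we have not tried to optimize it.
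Explicit 0/1-polytopes with linear and semidefinite extension complexity $2^{\Omega(d)}$ are now known \cite{Pelleriti:2026}, building on \cite{Kothari:2026}.
Those results do not compare different realizations of one lattice.

\begin{question}
Can the bound for $Q$ in Theorem~\ref{th:main} be raised to $2^{\Omega(d)}$, with $\xc(P)$ still polynomial?
Can $Q$ require superpolynomial semidefinite extensions as well?
\end{question}

Finally, Theorem~\ref{th:main} concerns the size of linear programs, and both problems in it are easy in terms of running time.
We do not know whether polynomial solvability, say by circuits, can differ between combinatorially equivalent 0/1-polytopes.

\end{document}
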